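# An Elementary Proof of the Third Order Coding Rate of the Qubit Dephasing Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomamichel, Berta and Renes determined the optimal rate of entanglement transmission over $n$ uses of the qubit dephasing channel, at fixed error, up to a remainder $O(1/n)$. We give a short proof of their theorem whose only non-elementary input is the Berry–Esseen theorem for the binomial distribution. A rank estimate and a union bound show that the optimal error equals one binomial tail probability up to $O(1/\sqrt n)$, and all three terms of the expansion can be read off from this tail. The expansion holds for every dephasing parameter other than $0$, $\frac12$ and $1$. At these three values we show that its logarithmic term must be deleted. The same method gives the exact optimal error of the qubit erasure channel with classical post-processing, and shows that dephasing rates bound depolarizing rates at every block length.

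## I. Introduction

The quantum capacity describes how much quantum information a noisy channel can carry when the number of channel uses is unlimited. For a fixed number of uses, finer estimates are needed. Tomamichel, Berta and Renes [1] studied this regime, and their main result is a third order expansion of the optimal rate of the qubit dephasing channel.

Their proof is a reduction to the classical binary symmetric channel. For the outer (converse) bound they establish a metaconverse over the Rains set, restrict the channel input using a covariance result from [2], and convert the remaining quantum hypothesis test into a classical one. For the inner (achievability) bound they turn linear codes into quantum codes and invoke Poltyrev's bound [3]. The third order evaluation of both bounds is then imported from Polyanskiy, Poor and Verdú [4].

The related converses in [5, 6] also proceed through hypothesis testing. Second order inner bounds for general channels now have direct proofs [7–9], but the positive logarithmic term for dephasing needs a sharper argument. For instance, the term obtained in [9] is $-\frac12\log n$, whereas $+\frac12\log n$ is required.

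Here we prove the expansion directly, including its classical part. The quantum content of the outer bound is a single application of the Cauchy–Schwarz inequality, which replaces the metaconverse and the symmetry reduction. The two bounds are then evaluated together, because they meet at the same binomial tail. We need neither Stirling's formula nor any result from classical coding theory. The individual ingredients are known and are credited where they appear. Our contribution is the short route through them.

*Outline:* Section II states the results and Section III fixes notation. Section IV proves one outer and one inner bound. Section V A deduces the main result, and Sections V B and V C treat the erasure and depolarizing channels.

## II. Discussion of Results

A code of dimension $M$ sends one half of a maximally entangled state of local dimension $M$ through $n$ uses of a channel $\mathcal N$. Its *error* is one minus the fidelity of the output with that state. As in [1], the boundary of the achievable region is

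$$
\hat R_{\mathcal N}(n;\varepsilon):=\max\Big\{\tfrac1n\log M:\ \text{some code of dimension } M \text{ has error at most }\varepsilon\Big\}.
$$

We write $\hat R^{\rm cpp}_{\mathcal N}$ when two-way classical post-processing (cpp) is allowed, so that $\hat R\le\hat R^{\rm cpp}$. Formal definitions are in Section III. Throughout, $\varepsilon\in(0,1)$ is fixed, and constants in $O(\cdot)$ may depend on $\varepsilon$ and the channel. Logarithms are binary and $\Phi$ is the standard normal distribution function.

### A. Qubit Dephasing Channel

Let $\mathcal Z_\gamma(\rho)=(1-\gamma)\rho+\gamma Z\rho Z$, and put

$$
h(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma),\qquad v(\gamma)=\gamma(1-\gamma)\Big(\log\frac{1-\gamma}{\gamma}\Big)^2,
$$

both taken to be zero at $\gamma\in\{0,1\}$. These are the mean and variance of the self-information of a bit with bias $\gamma$. The main theorem is [1, Result 1].

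**Result 1.** *For $\gamma\in(0,1)\setminus\{\frac12\}$, the channel $\mathcal Z_\gamma$ satisfies*

$$
\hat R(n;\varepsilon)=1-h(\gamma)+\sqrt{\frac{v(\gamma)}{n}}\,\Phi^{-1}(\varepsilon)+\frac{\log n}{2n}+O\Big(\frac1n\Big). \tag{1}
$$

*For $\gamma\in\{0,\frac12,1\}$ it satisfies $\hat R(n;\varepsilon)=1-h(\gamma)+O(1/n)$. Both statements also hold for $\hat R^{\rm cpp}$.*

In [1], formula (1) is stated for all $\gamma\in[0,1]$. The second statement shows that the three values with $v(\gamma)=0$ have to be excepted. Theorem 3 below gives a version of (1) that is valid for every $n$.

### B. Qubit Erasure Channel

Let $\mathcal E_\beta(\rho)=(1-\beta)\rho+\beta|e\rangle\langle e|$, where the flag $|e\rangle$ is orthogonal to the qubit. We recover [1, Result 2] in the following form, which accounts for $M$ being an integer.

**Result 2.** *For $\beta\in[0,1]$, the smallest error of a cpp-assisted code of dimension $M$ for $n$ uses of $\mathcal E_\beta$ is*

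$$
e_n(M)=\sum_{l=0}^n\binom nl\beta^l(1-\beta)^{n-l}\max\Big\{0,\,1-\frac{2^{n-l}}{M}\Big\}. \tag{2}
$$

*Consequently,*

$$
\hat R^{\rm cpp}(n;\varepsilon)=1-\beta+\sqrt{\frac{\beta(1-\beta)}{n}}\,\Phi^{-1}(\varepsilon)+O\Big(\frac1n\Big). \tag{3}
$$

### C. Qubit Depolarizing Channel

Let $\mathcal D_\alpha(\rho)=(1-\alpha)\rho+\frac\alpha3(X\rho X+Y\rho Y+Z\rho Z)$. The following contains [1, Result 3].

**Result 3.** *For all $\alpha\in[0,1]$ and $n\ge1$, we have $\hat R_{\mathcal D_\alpha}(n;\varepsilon)\le\hat R_{\mathcal Z_\alpha}(n;\varepsilon)$. The same inequality holds with cpp assistance on both sides.*

The bounds for general channels in [1, Results 4 and 5] are neither used nor reproved here.

## III. Notation, Codes, and Binomial Estimates

### A. Codes

Hilbert spaces are finite-dimensional. A *cpp-assisted code* of dimension $M$ consists of two channels. The encoder maps $\mathbb C^M$ to the channel inputs $A^n$ and a memory $Q$ held by the sender. The decoder uses local operations and classical communication between $Q$ and the channel outputs $B^n$, and leaves a system $\mathbb C^M$ with the receiver. The code is *unassisted* if $Q$ is trivial.

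Such a decoder has product Kraus operators. Since the sender keeps no output, they can be written as $\langle q_j|\otimes D_j$, with unnormalized vectors $|q_j\rangle\in Q$ and operators $D_j:B^n\to\mathbb C^M$.

Fix a code, and insert any channel $\mathcal T$ from $A^n$ to $B^n$ between its encoder and decoder. The result is a channel on $\mathbb C^M$, say with Kraus operators $K_a$. For the maximally entangled state $\phi$ we have $\langle\phi|1\otimes K|\phi\rangle=\operatorname{tr}K/M$, so the fidelity of the code on $\mathcal T$ is

$$
F(\mathcal T)=\frac1{M^2}\sum_a|\operatorname{tr}K_a|^2. \tag{4}
$$

It lies in $[0,1]$ and is an affine function of $\mathcal T$.

For $u\in\mathbb F_2^n$, let $|u|$ be its Hamming weight, let $Z^u=Z^{u_1}\otimes\dots\otimes Z^{u_n}$, and let $\mathcal U_u(\rho)=Z^u\rho Z^u$.

### B. Binomial Estimates

The Berry–Esseen theorem [10, Sec. XVI.5] concerns $n$ i.i.d. variables with variance $s^2>0$ and third absolute central moment $\tau$. It states that the distribution function of their standardized sum differs from $\Phi$ by at most $3\tau/(s^3\sqrt n)$ everywhere.

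Let $W$ be binomial with parameters $n$ and $q\in(0,1)$, and let $\sigma=\sqrt{nq(1-q)}$. For bits $\tau\le s^2$, so the difference above is at most $3/\sigma$. Since $\Phi$ is continuous, no jump of the distribution function exceeds $6/\sigma$. Thus, with $C=6$, for all real $t$ and all integers $i$,

$$
\Big|\Pr[W>t]-\Phi\Big(\frac{nq-t}{\sigma}\Big)\Big|\le\frac C\sigma
\qquad\text{and}\qquad
b_i:=\Pr[W=i]\le\frac C\sigma. \tag{5}
$$

## IV. Proofs: General Bounds

### A. Outer Bound

The first lemma is the Schmidt number bound of Terhal and Horodecki [11], written for Kraus operators. Bounds of this kind were used as channel converses in [12, 13].

**Lemma 1.** *If $\mathcal T$ has Kraus operators that all have rank at most $d$, then every cpp-assisted code of dimension $M$ satisfies $F(\mathcal T)\le d/M$.*

*Proof.* Let $T_l$ be these Kraus operators and $E_i$ those of the encoder. The operators $K_a$ in (4) can be taken to be $D_jT_l(\langle q_j|\otimes1)E_i$, so they have rank at most $d$. If $P_a$ projects onto the range of $K_a$, the Cauchy–Schwarz inequality gives

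$$
|\operatorname{tr}K_a|^2=|\operatorname{tr}P_aK_a|^2\le d\,\operatorname{tr}K_a^\dagger K_a .
$$

Sum over $a$ and use $\sum_a\operatorname{tr}K_a^\dagger K_a=M$. ∎

The channel $\mathcal Z_{1/2}^{\otimes n}=2^{-n}\sum_u\mathcal U_u$ measures in the computational basis, so it has Kraus operators of rank one. Hence every cpp-assisted code on $n$ qubits obeys

$$
\sum_{u\in\mathbb F_2^n}F(\mathcal U_u)\le\frac{2^n}{M}. \tag{6}
$$

In words, a code corrects at most $2^n/M$ phase errors, even when partial success is counted. The completely dephasing channel is also the point of comparison in [1]. We compare the fidelities of one fixed code, so no optimization over channel inputs arises.

### B. Inner Bound

The second lemma is the standard random hashing argument [14], in the form of the random coding union bound of [4]. See [15] for finite block length hashing bounds for general Pauli noise.

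**Lemma 2.** *Let $p$ be a distribution on $\mathbb F_2^n$ and let $k\in\{0,\dots,n\}$. The channel $\sum_up(u)\,\mathcal U_u$ has an unassisted code of dimension $M=2^k$ with error at most*

$$
\sum_up(u)\min\bigg\{1,\ \frac M{2^n}\sum_{j=0}^{|u|}\binom nj\bigg\}.
$$

*Proof.* Label the Pauli $X$ product basis by $x\in\mathbb F_2^n$, so that $Z^u|x\rangle=|x+u\rangle$. Draw a uniformly random binary $(n-k)\times n$ matrix $H$. Encode isometrically into the span of $\{|x\rangle:Hx=0\}$, which has dimension at least $M$.

The decoder performs the projective measurement of the value $Hx$. After the error $Z^u$, this returns $Hu$ and does not disturb the state. The decoder then picks $\hat u$ of least weight with $H\hat u=Hu$, applies $Z^{\hat u}$, and inverts the encoding (outputting a fixed state outside the code space).

If $\hat u=u$, then $F(\mathcal U_u)=1$. Otherwise some $u'\ne u$ with $|u'|\le|u|$ satisfies $H(u+u')=0$. For each such $u'$ this has probability $2^{k-n}$. By the union bound, the error averaged over $H$ is at most the stated sum, so the same holds for some fixed $H$. ∎

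## V. Proofs: Examples

### A. The Qubit Dephasing Channel

**Theorem 3.** *Let $0<\gamma<\frac12$ and $n\ge1$. With $C$ as in (5), define*

$$
r=\frac\gamma{1-\gamma},\qquad\sigma=\sqrt{n\gamma(1-\gamma)},\qquad\theta=\frac{(1-r)\sigma}{C},
$$

$$
g(M)=\Phi\bigg(\frac{\log M-n(1-h(\gamma))-\log\theta}{\sqrt{n\,v(\gamma)}}\bigg).
$$

*Every cpp-assisted code of dimension $M$ for $\mathcal Z_\gamma^{\otimes n}$ has error at least $g(M)-2/\theta$. If $M=2^k$ with $k\in\{0,\dots,n\}$, then some unassisted code of dimension $M$ has error at most $g(M)+2/\theta$.*

*Proof.* For real $t$ let $p_t=(1-\gamma)^nr^t$. Then $\mathcal Z_\gamma^{\otimes n}=\sum_up_{|u|}\,\mathcal U_u$, and the number $W$ of phase errors is binomial with $b_j=\binom njp_j$. Since $r<1$, the function $p_t$ decreases from $\infty$ to $0$. We may therefore define $t\in\mathbb R$ by

$$
M=\theta\,2^np_t. \tag{7}
$$

We show that both bounds lie within $1/\theta$ of $\Pr[W>t]$.

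For the outer bound, use $F(\mathcal U_u)\le1$ when $|u|\le t$, and use $p_{|u|}\le p_t$ together with (6) when $|u|>t$:

$$
1-F(\mathcal Z_\gamma^{\otimes n})=1-\sum_up_{|u|}F(\mathcal U_u)\ \ge\ \Pr[W>t]-p_t\frac{2^n}M\ =\ \Pr[W>t]-\frac1\theta. \tag{8}
$$

For the inner bound, apply Lemma 2 and bound the minimum by $1$ when $|u|>t$. By (7) we have $\frac M{2^n}\binom nj=\theta\,b_j\,r^{t-j}$. The error is therefore at most

$$
\Pr[W>t]+\theta\sum_{0\le j\le i\le t}b_i\,b_j\,r^{t-i}\,r^{i-j}
\ \le\ \Pr[W>t]+\frac{\theta\,C^2}{\sigma^2(1-r)^2}
\ =\ \Pr[W>t]+\frac1\theta. \tag{9}
$$

Here we used $b_i,b_j\le C/\sigma$ and summed two geometric series, first over $j$ and then over $i$.

Finally,

$$
\log p_t=-nh(\gamma)+(n\gamma-t)\log\frac1r=-nh(\gamma)+\sqrt{n\,v(\gamma)}\;\frac{n\gamma-t}\sigma .
$$

So (7) gives $g(M)=\Phi\big((n\gamma-t)/\sigma\big)$. By (5), this differs from $\Pr[W>t]$ by at most $C/\sigma\le1/\theta$. ∎

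Splitting at a threshold, and summing geometric series against the Berry–Esseen estimate, are familiar classical devices; see [4, Lemma 47] and [16]. In the form above they explain the third order term. If $\theta$ were left free in (7), the outer bound would lose $1/\theta$ and the inner bound would lose $O(\theta/n)$. The losses balance when $\theta$ is of order $\sqrt n$, and then $\log\theta=\frac12\log n+O(1)$.

*Proof of Result 1.* The channels $\mathcal Z_\gamma$ and $\mathcal Z_{1-\gamma}$ differ by a $Z$ gate at the output, so we may assume $\gamma\le\frac12$.

Let $0<\gamma<\frac12$. For large $n$, the numbers

$$
k_\pm=n(1-h(\gamma))+\sqrt{n\,v(\gamma)}\;\Phi^{-1}\Big(\varepsilon\pm\frac2\theta\Big)+\log\theta
$$

are well defined, and they lie in $[0,n]$ because $0<h(\gamma)<1$. Theorem 3 gives

$$
\lfloor k_-\rfloor\le n\hat R(n;\varepsilon)\le n\hat R^{\rm cpp}(n;\varepsilon)\le k_+ .
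$$

Now $\theta$ is a constant multiple of $\sqrt n$, and $\Phi^{-1}$ is Lipschitz near $\varepsilon$. Hence both ends equal

$$
n(1-h(\gamma))+\sqrt{n\,v(\gamma)}\,\Phi^{-1}(\varepsilon)+\tfrac12\log n+O(1),
$$

which is (1).

For $\gamma=0$ put $d=2^n$, and for $\gamma=\frac12$ put $d=1$. In both cases $\log d=n(1-h(\gamma))$, dimension $d$ can be sent without error, and $\mathcal Z_\gamma^{\otimes n}$ has Kraus operators of rank $d$. By Lemma 1,

$$
\log d\le n\hat R(n;\varepsilon)\le n\hat R^{\rm cpp}(n;\varepsilon)\le\log d+\log\frac1{1-\varepsilon}. \qquad ∎
$$

This completes the proof of the main theorem.

### B. The Qubit Erasure Channel

*Proof of Result 2.* The channel $\mathcal E_\beta^{\otimes n}$ is a mixture of channels that each erase a fixed set of qubits. The size $W$ of this set is binomial with parameters $n$ and $\beta$. Erasing $l$ given qubits has Kraus operators of rank $2^{n-l}$, with a factor $|e\rangle\langle0|$ or $|e\rangle\langle1|$ in each erased position. Lemma 1 thus bounds the fidelity by $\mathbb E\min\{1,2^{n-W}/M\}=1-e_n(M)$.

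To attain this value we use a variant of the teleportation scheme in [1]. The sender stores her input and transmits halves of $n$ Bell pairs, and the receiver reports which ones arrived. They can then teleport a system of dimension $d=2^{n-W}$. If $d\ge M$, the fidelity is one.

If $d<M$, let $P_s$ project onto the span of $|s\rangle,\dots,|s+d-1\rangle$, with indices modulo $M$. The sender measures her input with the $M$ Kraus operators $P_s/\sqrt d$, announces $s$, and teleports the range of $P_s$. By (4), the fidelity is $M^{-2}\cdot M\cdot d=d/M$. This proves (2).

For $0<\beta<1$, put $t=n-\log M$ and $\sigma=\sqrt{n\beta(1-\beta)}$. Then

$$
e_n(M)=\Pr[W>t]-\sum_{l>t}b_l\,2^{t-l}.
$$

By (5) the last sum is at most $2C/\sigma$, and therefore

$$
\Big|e_n(M)-\Phi\Big(\frac{\log M-n(1-\beta)}\sigma\Big)\Big|\le\frac{3C}\sigma .
$$

For large $n$ it follows that $\lfloor k_-\rfloor\le n\hat R^{\rm cpp}(n;\varepsilon)\le k_+$, now with $k_\pm=n(1-\beta)+\sigma\,\Phi^{-1}(\varepsilon\pm3C/\sigma)$. This gives (3) as before. For $\beta\in\{0,1\}$, formula (2) reads $e_n(M)=\max\{0,1-2^{n(1-\beta)}/M\}$, and (3) is immediate. ∎

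### C. The Qubit Depolarizing Channel

We use a decomposition known from capacity bounds; see, for example, [17].

*Proof of Result 3.* The channel $\mathcal D_\alpha$ is the uniform average of the channels $\rho\mapsto(1-\alpha)\rho+\alpha P\rho P$ over $P\in\{X,Y,Z\}$. Hence $\mathcal D_\alpha^{\otimes n}$ is an average of $3^n$ channels, each equal to $\mathcal Z_\alpha^{\otimes n}$ up to unitaries at the input and output. Since $F$ is affine, any code does at least as well on one of these as on $\mathcal D_\alpha^{\otimes n}$. Absorbing the unitaries into the encoder and decoder gives a code for $\mathcal Z_\alpha^{\otimes n}$ with the same dimension, the same assistance and no larger error. ∎

## VI. Conclusion

The third order rate of the qubit dephasing channel follows from the counting inequality (6), random hashing and the normal approximation to one binomial tail. The rank estimate behind (6) is exactly tight for the erasure channel with classical post-processing.

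We have not optimized the constants in Theorem 3. For numerical work at small $n$, one should evaluate (6) and Lemma 2 directly, or use the bounds in [1]. Our outer bound allows classical post-processing, so it cannot give the lower, unassisted rate of the erasure channel. The second order expansion of that rate was recently obtained by other methods [9, 18].

## References

[1] M. Tomamichel, M. Berta and J. M. Renes, *Quantum coding with finite resources*, Nat. Commun. **7**, 11419 (2016). Result numbers refer to the 2015 preprint, arXiv:1504.04617.

[2] M. Tomamichel, M. M. Wilde and A. Winter, *Strong converse rates for quantum communication*, arXiv:1406.2946.

[3] G. Poltyrev, *Bounds on the decoding error probability of binary linear codes via their spectra*, IEEE Trans. Inf. Theory **40**, 1284 (1994).

[4] Y. Polyanskiy, H. V. Poor and S. Verdú, *Channel coding rate in the finite blocklength regime*, IEEE Trans. Inf. Theory **56**, 2307 (2010).

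[5] J. M. Renes, *A minimax converse for quantum channel coding*, arXiv:1504.05376.

[6] M. M. Wilde, M. Tomamichel and M. Berta, *Converse bounds for private communication over quantum channels*, arXiv:1602.08898.

[7] S. Beigi, N. Datta and F. Leditzky, *Decoding quantum information via the Petz recovery map*, arXiv:1504.04449.

[8] M. Can and M. M. Wilde, *One-shot entanglement generation and distillation via Petz recovery and binary hypothesis testing*, arXiv:2610.31501.

[9] H.-C. Cheng, *Quantum communication: a discrimination approach*, arXiv:2610.40358.

[10] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971).

[11] B. M. Terhal and P. Horodecki, *Schmidt number for density matrices*, Phys. Rev. A **61**, 040301 (2000).

[12] M. Berta, F. G. S. L. Brandão, M. Christandl and S. Wehner, *Entanglement cost of quantum channels*, IEEE Trans. Inf. Theory **59**, 6779 (2013).

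[13] C. Morgan and A. Winter, *"Pretty strong" converse for the quantum capacity of degradable channels*, arXiv:1301.4927.

[14] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, *Mixed-state entanglement and quantum error correction*, Phys. Rev. A **54**, 3824 (1996).

[15] D. Ostrev, *Canonical form and finite blocklength bounds for stabilizer codes*, arXiv:2408.15202.

[16] S. Chen, M. Effros and V. Kostina, *Lossless source coding in the point-to-point, multiple access, and random access scenarios*, arXiv:1902.03366.

[17] G. Smith, *The private classical capacity with a symmetric side channel and its application to quantum cryptography*, arXiv:0705.3838.

[18] M. M. Wilde, *Second-order asymptotics for the quantum and private capacities of the erasure channel*, arXiv:2611.32395.
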